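# Cost-Ordered Elimination Is Inherently Sequential: Batch Lower Bounds for Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy, a learner seeks the cheapest arm whose mean reward meets a threshold. Juneja, Joe-Wong and Yağan (2025) obtain logarithmic regret by examining arms one at a time in order of cost. We determine how far this procedure can be parallelized. Classical bandits with $K$ arms and horizon $T$ need only $O(\log\log T)$ batches for near-minimax regret. With a cost subsidy and a fixed threshold, the number is $\tilde\Theta(\min\{K,(T/K)^{1/4}\})$, which reaches $T^{1/5}$. With a known reference arm it is $\tilde\Theta(\min\{\sqrt K,(T/K)^{1/4}\})$. In both settings, a limit of $B\le K/2$ batches adds $(KT^2/B^2)^{1/3}$ to the minimax regret, up to logarithmic factors. For a fixed threshold and larger $B$, the regret exponent improves once every $K-1$ batches. Finally, when $K\le T^{1/3-\epsilon}$, retaining the instance-dependent fixed threshold guarantee of Juneja et al. up to a polylogarithmic factor takes $\Theta(K\log\log T+\log T/\log\log T)$ batches. All lower bounds allow randomized policies and adaptively chosen batch sizes.

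## 1 Introduction

Experiments are rarely run one observation at a time. A clinical trial treats a cohort and waits for the outcomes. An advertiser sends a wave of messages and counts the responses days later. The number of waves, or *batches*, then determines how long the experiment lasts. For classical multi-armed bandits (MABs) this is a mild constraint, because all arms can be explored side by side.

Costs change this. When the goal is the cheapest adequate arm, an expensive arm is worth exploring only if the cheaper ones fail. The Pairwise Elimination (PE) and Fixed Threshold UCB (FT-UCB) algorithms of Juneja et al. (2025) therefore work through the arms in order of cost. They seldom pull expensive candidates, but they wait for feedback at least once per arm examined. We ask how much of this waiting a better algorithm could avoid.

### 1.1 Batched Multi-Armed Bandits with Cost Subsidy (MAB-CS) Setting

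There are $K\ge2$ arms with known costs $0\le c_1\le\dots\le c_K\le1$. Arm $i$ yields independent $\mathcal N(\mu_i,1)$ rewards, where $\mu_i\in[0,1]$ is unknown. Its quality gap is $\Delta_{Q,i}=\mu_{\rm CS}-\mu_i$, and it is *feasible* if $\Delta_{Q,i}\le0$. The optimal arm $a^*$ is the feasible arm of least index. If $n_i(T)$ counts the pulls of arm $i$, then

$$\text{Cost\_Reg}=\sum_i(c_i-c_{a^*})^+\,\mathbb E[n_i(T)],\qquad \text{Quality\_Reg}=\sum_i\Delta_{Q,i}^+\,\mathbb E[n_i(T)].$$

Juneja et al. consider three thresholds.

- **Known reference arm:** $\mu_{\rm CS}=(1-\alpha)\mu_K$. Arms costlier than the reference have been discarded.
- **Fixed threshold:** $\mu_{\rm CS}=\mu_0$ is known, and some arm is feasible.
- **Subsidized best reward:** $\mu_{\rm CS}=(1-\alpha)\max_i\mu_i$.

A *$B$-batch policy* makes its $T$ pulls in at most $B$ batches. Before each batch it chooses an *allocation*, meaning the number of pulls of each arm, from earlier rewards and a random seed. We write

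$$R^*(B)=\sup_{c}\ \inf_{B\text{-batch policies}}\ \sup_\mu\ (\text{Cost\_Reg}+\text{Quality\_Reg}).$$

Throughout, $B\ge2$, $T\ge\max\{K,16\}$, $k=K-1$ and $J=\lceil\log_2\log_2T\rceil$. Costs are *equally spaced* if $c_i=(i-1)/k$. We assume $\mu_0\in[1/4,3/4]$ and $\alpha\in[0,1/2]$ so that the hard instances have means in $[0,1]$. The symbols $\kappa,\kappa'$ denote positive absolute constants, and tildes hide powers of $\log T$.

### 1.2 Key Contributions

Our first contribution is a lower bound valid for every cost vector. It shows that PE's guarantee on expensive arms requires $\Omega(K)$ batches, and it quantifies the cost regret of using fewer (Theorem 3.1).

Second, we give a matching algorithm, Pipelined Elimination, and obtain the last two rows of the table below. Its regret entries, and the last two batch counts, omit logarithmic factors.

| Setting | Sequential minimax regret | Batches needed to nearly attain it |
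|---|---|---|
| Classical MAB (Gao et al., 2019) | $\sqrt{KT}$ | $\log\log T$ |
| Subsidized best reward (after Sinha et al., 2021) | $K^{1/3}T^{2/3}$ | $2$ |
| Known reference arm | $T^{2/3}+\sqrt{KT}$ | $\min\{\sqrt K,(T/K)^{1/4}\}$ |
| Fixed threshold | $\sqrt{KT}$ | $\min\{K,(T/K)^{1/4}\}$ |

We also give the regret as a function of $B$ (Theorems 3.3 and 3.5). One gap remains. For a fixed threshold and large $K$, our bounds can differ by a power of $K$ when $B$ is close to a positive multiple of $K-1$.

Third, we determine up to a constant factor how many batches FT-UCB's instance-dependent guarantee requires, allowing a polylogarithmic loss in regret (Theorem 3.6). All results are theoretical, and proofs are in the appendices.

## 2 Related Work

**Bandits with Cost Subsidy:** Sinha et al. (2021) introduced the subsidized best reward setting and proved that its minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$. Juneja et al. (2025) added the other two settings and gave instance-dependent bounds. Juneja et al. (2026) improved the bounds for the subsidized best reward with another cost-ordered algorithm. To our knowledge, no earlier work studies batch limits in MAB-CS.

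**Batched Bandits:** For classical bandits, the minimax regret with $B$ batches is $\tilde\Theta(\sqrt K\,T^{1/(2-2^{1-B})})$ (Perchet et al., 2016; Gao et al., 2019). Polynomially many batches are known to be necessary against adversarial rewards (Esfandiari et al., 2021). We borrow two ideas from this literature. One is the doubly exponential sequence of sample sizes, which goes back to Cesa-Bianchi et al. (2013). The other is Gao et al.'s argument that a policy cannot skip a level in such a sequence. Our task is to show that different arms must pass through these levels at different times.

**Switching and Memory Constraints:** For fixed $K$ and at most $S$ switches, Simchi-Levi and Xu (2023) obtain the regret exponent $1/(2-2^{-\lfloor(S-1)/(K-1)\rfloor})$. Our staircase of exponents has the same form, although a batch may contain any number of switches. The $B^{-2/3}$ law has no counterpart in their results. Huang et al. (2026) show that limited memory forces the number of batches to grow with $K$. Like them, we record which arms cross a sampling threshold and perturb one arm at a time. Our policies have unlimited memory.

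## 3 Algorithms and Analysis

Before a candidate has been sampled about $\Delta^{-2}$ times, a policy cannot tell whether it lies $\Delta$ above or below the threshold. Pulls of costlier arms scheduled by then are wasted if the candidate is optimal. We measure this waste by the *overshoot* of an interval $I\subseteq[K]$:

$$w(I)=\sum_{i\in I}(c_i-c_{\min I}).$$

Let $W_m$ be the minimum of $\max_I w(I)$ over partitions of $[K]$ into at most $m$ intervals. Always $W_m\le4K/m^2$, and equally spaced costs have $W_m\ge K/(4m^2)$ when $m<K$ (Lemma A.4).

In our hard instances, $\mu_K=1/2$ for the known reference arm setting and $\mu_K=1$ for the fixed threshold setting. An instance is then specified by the gaps of arms $1,\dots,k$, which may be any numbers in $[-1/4,1/4]$. Given $\Delta\in(0,1/4]$, let $\nu$ have all these gaps equal to $\Delta$. For $a\le k$, let $\nu^a$ be the same instance with the gap of arm $a$ changed to $-\Delta$.

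### 3.1 Known Reference Arm Setting

The first two theorems also hold in the fixed threshold setting.

**Theorem 3.1 (Lower bound for every cost vector).** *Suppose a $B$-batch policy has quality regret at most $T\Delta/8$ on $\nu$.*

*(a) If $\mathbb E_{\nu^a}[n_K(T)]\le T/16$ for all $a\le k$, then for some $a\le k$,*

$$\sum_{a<i<K}\mathbb E_{\nu^a}[n_i(T)]\ \ge\ \Big\lfloor\frac{k}{2B+2}\Big\rfloor\frac1{512\,\Delta^2}.$$

*(b) For some $a\le k$, the cost regret on $\nu^a$ is at least $2^{-11}\,W_{6B}\min\{\Delta^{-2},T/K\}$.*

For rewards in $[0,1]$, Juneja et al. (2025, Appendix F) bound the sum in (a) under PE by $43/\Delta^2$, with logarithmic quality regret and logarithmically many reference pulls. Part (a) shows that any guarantee of this form requires $B=\Omega(K)$.

We now give an algorithm that works on several arms at once. It takes a regret scale $Q\ge2\sqrt{KT}$ and integer deadlines $1\le d_1\le\dots\le d_k$. Put $u=Q/\sqrt{KT}$ and $\beta(n)=\sqrt{8\log T/n}$. For $r\ge1$ define

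$$\varepsilon_r=\sqrt{K/T}\;u^{2^r-1},\qquad \tau_r=\begin{cases}\lceil8\varepsilon_r^{-2}\log T\rceil&\text{if }\varepsilon_r<1,\\0&\text{otherwise.}\end{cases}$$

The sequence $\tau_r$ is nonincreasing and vanishes for $r\ge J$.

> **Algorithm 1: Pipelined Elimination (PipE).** Start with active set $\mathcal A=[k]$. For a fixed threshold, set $\theta=\mu_0$. For a known reference arm, add $\tau_1$ pulls of arm $K$ to batch 1 and afterwards set $\theta=(1-\alpha)(\hat\mu_K-\beta(\tau_1))$. If $\tau_1=0$, then $\theta$ is not needed. For $b=1,2,\dots$:
>
> 1. In batch $b$, raise the pull count $n_i$ of each $i\in\mathcal A$ to $\tau_{d_i-b+1}$.
> 2. Remove from $\mathcal A$ each arm with $n_i>0$ and $\hat\mu_i+\beta(n_i)<\theta$.
> 3. If $\mathcal A$ is empty, commit to arm $K$. Otherwise, if $d_{\min\mathcal A}=b$, commit to arm $\min\mathcal A$.
>
> Committing spends all remaining pulls in one batch. The run stops whenever $T$ pulls have been made.

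**Theorem 3.2 (Upper bound for PipE).** *PipE uses at most $d_k+1$ batches and satisfies*

$$\text{Quality\_Reg}\le40\,Q\log T+\underbrace{\sum_{i\le k}\tau_{d_i}}_{\text{start-up}},\qquad \text{Cost\_Reg}\le1+\underbrace{\tau_1}_{\text{reference}}+\underbrace{\sum_{a^*<i\le k}(c_i-c_{a^*})\,\tau_{d_i-d_{a^*}+1}}_{\text{overshoot}}.$$

*The reference term is absent for a fixed threshold.*

Take a partition attaining $W_m$ and give its $h$-th interval the deadline $hJ$. Then PipE uses at most $mJ+1$ batches, has no start-up term, and has overshoot at most $9W_m(T/Q)^2\log T$. Conversely, for $Q\le T/32$, Theorem 3.1(b) shows that worst-case quality regret $Q$ forces cost regret $2^{-17}W_{6B}(T/Q)^2$. Thus $W$ gives the price of batching for every cost vector, up to a factor $O(\log T)$ in regret and $O(\log\log T)$ in batches.

**Theorem 3.3 (Minimax regret for known reference arm setting).** *Let*

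$$\phi=T^{2/3}+\sqrt{KT}+(KT^2/B^2)^{1/3}.$$

*Then $\kappa\,\phi\le R^*(B)\le\kappa'\phi\,J^2\log T$.*

With a bounded number of batches, $\phi$ has order $K^{1/3}T^{2/3}$, as in the subsidized best reward setting. Knowing the reference arm improves the rate only if the number of batches grows.

### 3.2 Fixed Threshold Setting

With a fixed threshold the regret can fall below $T^{2/3}$, and each candidate may need several batches of its own.

**Theorem 3.4 (Lower bound with fewer than $j$ batches per arm).** *Let the costs be equally spaced. Let $j\ge1$ be an integer, $\eta\in(0,1]$, $B\le2+(j-\eta)k$ and $Q\ge\sqrt{kT}$. Suppose a $B$-batch policy has quality regret at most $Q$ and cost regret at most $C\ge0$ on every instance with $\min_{i\le k}|\Delta_{Q,i}|\ge8Q/T$. Then*

$$kC+Q\ \ge\ \frac Tk\left(\frac{\eta^4\,kT}{2^{15}j^8Q^2}\right)^{2^j-1}.$$

**Theorem 3.5 (Minimax regret for fixed threshold setting).** *Write $B-1=(j-1+\xi)k$, where $j$ is an integer and $\xi\in(0,1]$. Put $\eta=1-\xi+1/k$ and*

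$$\rho=\sqrt{KT}\,\max\Big\{1,\ \frac{T}{K\min\{B,K\}^4}\Big\}^{1/(2^{j+2}-2)}.$$

*Then*

$$\frac{\kappa\,\eta^2}{\min\{j,J\}^4}\,\rho\ \le\ R^*(B)\ \le\ \frac{\kappa'J^2\log T}{\xi}\,\rho.$$

*When $j=1$, the factor $1/\xi$ may be dropped.*

For $B\le K/2$, this gives $R^*(B)=\tilde\Theta(\sqrt{KT}+(KT^2/B^2)^{1/3})$. For fixed $K$ and every $B$, it gives

$$R^*(B)=\tilde\Theta\big(T^{1/(2-2^{-j})}\big),\qquad j=\Big\lceil\frac{B-1}{K-1}\Big\rceil.$$

For example, with ten arms the exponent stays at $2/3$ from two batches through ten, and drops to $4/7$ at eleven. A classical bandit reaches $4/7$ with three batches.

**Corollary 3.1 (Batches for near-minimax regret).** *Let $B^*$ be the least $B\ge2$ for which $R^*(B)$ is at most $\log^2T$ times the sequential rate listed in Section 1.2. As $T\to\infty$:*

- *For a known reference arm, $B^*=\tilde\Theta(\min\{\sqrt K,(T/K)^{1/4}\})$.*
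- *For a fixed threshold, $B^*=\tilde\Theta(\min\{K,(T/K)^{1/4}\})$.*
- *For a fixed threshold and $K\le T^{1/5-\epsilon}$, with $\epsilon>0$ fixed, $B^*=(1+o(1))(K-1)\log_2\log T$.*

We turn to instance-dependent bounds. A policy has the *$\lambda$-guarantee* if, on every instance,

$$\text{Cost\_Reg}\le\lambda K,\qquad\text{Quality\_Reg}\le\lambda\Big(K+\sum_{i<a^*}\frac1{\Delta_{Q,i}}\Big).$$

The bound for FT-UCB (Juneja et al., 2025, Theorem H.1) implies a guarantee of this form with $\lambda=O(\log T)$. That algorithm updates after every pull. The next algorithm lets the difficulty of earlier arms determine how quickly later arms are sampled.

> **Algorithm 2: Warm-Start Elimination**, with parameter $L\ge2$. Set $s=1$. For $i=1,\dots,k$, set $x=1$ and repeat:
>
> 1. Let $x'=\max\{\sqrt{sx},Lx\}$. In one batch, raise $n_i$ to $\lceil8x'^2\log T\rceil$.
> 2. If $\hat\mu_i+\beta(n_i)<\mu_0$, set $s\leftarrow s+x/K$ and move to the next arm. Otherwise set $x\leftarrow x'$.
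>
> If all $k$ arms are rejected, commit to arm $K$. The run stops whenever $T$ pulls have been made.

**Theorem 3.6 (Batches for the instance-dependent guarantee).**

*(a) Algorithm 2 has cost regret at most $1$ and has the $\lambda$-guarantee with $\lambda=45L^2\log T$. It uses $O(K\log\log T+\log T/\log L)$ batches.*

*(b) Fix $A>1$ and $\epsilon>0$. Let $K\le T^{1/3-\epsilon}$ and let the costs be equally spaced. As $T\to\infty$, the least number of batches allowing the $(\log T)^A$-guarantee is*

$$\Theta\Big(K\log\log T+\frac{\log T}{\log\log T}\Big).$$

Algorithm 2 pulls only one arm in each batch. For this guarantee, exploring arms in parallel therefore saves at most a constant factor in batches.

### 3.3 Subsidized Best Reward Setting

For comparison, the explore-then-commit method of Sinha et al. (2021) can be run in two batches. Pull each arm $n=\lfloor(T/K)^{2/3}\rfloor$ times. Then commit to the first arm with $\hat\mu_i+\beta(n)\ge(1-\alpha)\max_h(\hat\mu_h-\beta(n))$.

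On the event of Lemma A.2, arm $a^*$ passes this test, and every passing arm has gap at most $4\beta(n)$. The summed regret is thus at most $2Kn+4T\beta(n)+2=\tilde O(K^{1/3}T^{2/3})$. This is the order of their lower bound, which is stated for Bernoulli rewards.

## Appendix A: Preliminaries

We pad each run with empty batches so that it has exactly $B$. Let $n_i^b$ count the pulls of arm $i$ in the first $b$ batches. For real $n\ge0$, define

$$F_i(n)=\min\{b\le B:n_i^b>n\},\qquad\min\emptyset=\infty.$$

Let $G$ be the event $\{n_K(T)>T/2\}$.

**Lemma A.1 (Change of measure).** *Suppose two instances differ only in the mean of arm $i$, by at most $\delta$. If an event is determined by the allocations of batches $1,\dots,F_i(n)\wedge B$, then its probabilities under the two instances differ by at most $\delta\sqrt n/2$.*

*Proof.* Draw each arm's rewards in advance. An allocation is chosen before the rewards of its batch are seen. The event is therefore a function of the seed, the other arms' rewards, and the first $\lfloor n\rfloor$ rewards of arm $i$. The two laws of these variables have KL divergence at most $n\delta^2/2$. Apply Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. ∎

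**Lemma A.2 (Concentration).** *With probability at least $1-1/T$, for every arm $i$ and every $1\le n\le T$, the average of its first $n$ rewards is within $\beta(n)$ of $\mu_i$.*

*Proof.* Each of the at most $T^2$ conditions fails with probability at most $2T^{-4}$. ∎

**Lemma A.3 (Fallback).** *If every arm $i\le k$ has gap at least $\Delta>0$ and the quality regret is at most $T\Delta/8$, then $\Pr(G)\ge3/4$.*

*Proof.* The quality regret is at least $\Pr(G^c)\,T\Delta/2$. ∎

**Lemma A.4 (Overshoot).** *Every cost vector has $W_m\le4K/m^2$. Equally spaced costs have $W_m\ge K/(4m^2)$ for $m<K$.*

*Proof.* Let $h=\lceil m/2\rceil$. Cut $[K]$ into at most $h$ intervals of at most $\lceil K/h\rceil$ arms. Then make at most $h-1$ further cuts so that costs within each interval differ by at most $1/h$. There are at most $2h-1\le m$ intervals, each with overshoot at most $(\lceil K/h\rceil-1)/h\le K/h^2$.

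For the second claim, some interval contains $s\ge\max\{2,K/m\}$ arms. Its overshoot is $s(s-1)/(2k)\ge s^2/(4K)$. ∎

## Appendix B: Lower Bounds for Batched MAB-CS

### Proof of Theorem 3.1

By Lemma A.3, $\Pr_\nu(G)\ge3/4$. In each part we choose $n\le1/(64\Delta^2)$ and write $f_i=F_i(n)$. By Lemma A.1, an event determined by the allocations through batch $f_a\wedge B$ changes probability by at most $1/8$ between $\nu$ and $\nu^a$.

**Part (a).** Take $n=1/(64\Delta^2)$ and $s=\lfloor k/(2B+2)\rfloor$. Define

$$E_a=\Big\{\sum_{a<i<K}n_i^{f_a\wedge B}\ge ns\Big\}\cup\big\{n_K^{f_a\wedge B}>T/2\big\}.$$

The numbers $f_1,\dots,f_k$ take at most $B+1$ values. Hence all but at most $s(B+1)\le k/2$ arms $a\le k$ have at least $s$ later arms $i\le k$ with $f_i=f_a$.

On $G$, the event $E_a$ holds for each such $a$. Its first clause holds if $f_a<\infty$, and its second holds if $f_a=\infty$. Averaging over $a$ gives an arm with $\Pr_\nu(E_a)\ge3/8$, so $\Pr_{\nu^a}(E_a)\ge1/4$.

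By Markov's inequality, the second clause has probability at most $1/8$ under $\nu^a$. The first thus has probability at least $1/8$. The expected number of pulls is at least $ns/8$, as claimed.

**Part (b).** Take $n=\min\{\Delta^{-2},T/K\}/64$ and $x=W_{6B}$. We may assume $x>0$.

Scanning from the left, partition $[K]$ into maximal intervals of overshoot less than $x$. By the definition of $W_{6B}$, there are more than $6B$ of them. Merging consecutive pairs gives disjoint intervals $I_1<\dots<I_{3B}$ with $w(I_r)\ge x$.

The policy may examine arms in any order, so we summarize each interval by a median. Give $I_r$ the probability weights

$$D_r(i)=\frac{c_i-c_{\min I_r}}{w(I_r)}.$$

Choose $M_r\in[B]\cup\{\infty\}$ so that both $\{i:f_i\le M_r\}$ and $\{i:f_i\ge M_r\}$ have $D_r$-mass at least $1/2$. Call $r$ *repeated* if $M_s=M_r$ for some $s>r$. At most $B+1\le3B/2$ indices are not repeated. Define

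$$Y_a=\sum_{i>a}(c_i-c_a)\,n_i^{f_a\wedge B}.$$

Suppose $G$ holds, $M_s=M_r$ with $s>r$, and $a\in I_r$ has $f_a\ge M_r$. We claim that $Y_a\ge nx/2$.

- If $M_r<\infty$, then arms carrying at least half the mass of $D_s$ have more than $n$ pulls by batch $f_a\wedge B$. Since $c_a\le c_{\min I_s}$, we get $Y_a\ge n\,w(I_s)/2\ge nx/2$.
- If $M_r=\infty$, then $f_a\wedge B=B$. Since $x\le w(I_s)\le K(c_K-c_a)$, we get $Y_a\ge(x/K)(T/2)\ge nx/2$.

Now draw $r$ uniformly and then $a$ from $D_r$, independently of the run. On $G$, the claim applies with probability at least $1/4$ over this draw. Hence some fixed $a$ satisfies $\Pr_\nu(Y_a\ge nx/2)\ge3/16$. This arm is not $K$, because $Y_K=0$.

Under $\nu^a$, the same event has probability at least $1/16$. Since $a$ is optimal there, the cost regret is at least $\mathbb E_{\nu^a}[Y_a]\ge nx/32$. ∎

### Proof of Theorem 3.4

A policy might sample aggressively until an arm with a large gap punishes it, and only then become cautious. To handle such policies, we draw the gaps independently at random.

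**Parameters.** Set

$$p=\frac\eta{8j^2},\qquad q=\frac Q{kp^4},\qquad g_1=\frac{8Q}T,\qquad g_{r+1}=qg_r^2,\qquad N_r=\frac{p^2}{g_r^2}.$$

Then $v:=qg_1=2^{15}j^8Q^2/(\eta^4kT)>1$ and $qg_r=v^{2^{r-1}}$. So the gaps $g_r$ increase, and $N_j\le\dots\le N_1\le T/2$. Direct substitution gives

$$N_r\,g_{r+1}=qp^2,\qquad 8p^2N_j=(T/k)\,v^{1-2^j}.$$

It therefore suffices to prove $kC+Q\ge8p^2N_j$. If $g_j>1/4$, the right side is less than $1\le Q$. Assume from now on that $g_j\le1/4$.

**The random instance.** Each arm $a\le k$ independently receives a type $t_a\in[j]$ and the gap $g_{t_a}$. Each of the types $2,\dots,j$ has probability $p$, and type 1 has the remaining probability. Probabilities below include this draw. We apply Lemma A.1 with the other arms' types fixed and then average.

For $a\le k$, define two kinds of events.

- Arm $a$ *skips level* $r<j$, written $S_{a,r}$, if $F_a(N_{r+1})=F_a(N_r)<\infty$.
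- Arm $a$ is *overtaken*, written $O_a$, if some arm $i\in\{a+1,\dots,K\}$ has more than $N_j$ pulls by the end of batch $F_a(N_1)\wedge B$.

Call $a$ *regular* if none of these events occurs.

**Step 1: Many arms are irregular.** Let $H$ be the event that $G$ holds and no arm $i\le k$ receives more than $N_j$ pulls in batch 1.

The law of the first allocation does not depend on the instance. On the instance with all gaps $1/4$, violating the second condition of $H$ incurs quality regret at least $N_j/4$. With Lemma A.3, this gives

$$\Pr(H)\ge\frac34-\frac{4Q}{N_j}.$$

On $H$, arm $K$ has more than $N_j$ pulls by batch $B$. A regular arm $a$ is not overtaken by $K$ and skips no level, so

$$2\le F_a(N_j)<F_a(N_{j-1})<\dots<F_a(N_1)\le B-1.$$

If $a<a'$ are both regular, then $F_a(N_1)<F_{a'}(N_j)$, because $a$ is not overtaken. Regular arms thus occupy disjoint sets of $j$ batches in $\{2,\dots,B-1\}$. On $H$, the number of irregular arms is therefore at least

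$$k-\frac{B-2}{j}\ge\frac{\eta k}{j}.\tag{1}$$

**Step 2: Overtaking incurs cost regret.** Change the gap of arm $a$ from $g_1$ to $-g_1$. Then $a$ is optimal, and $O_a$ incurs cost regret at least $N_j/k$. By Lemma A.1, the change alters the probability of $O_a$ by at most $g_1\sqrt{N_1}=p$. Hence

$$\Pr(O_a\mid t_a=1)\le p+\frac{kC}{N_j}.\tag{2}$$

**Step 3: Skipping incurs quality regret.** If $t_a=r+1$ and $S_{a,r}$ occurs, then arm $a$ incurs quality regret at least $N_rg_{r+1}=qp^2$. Each arm has only one type, so these contributions add. Since type $r+1$ has probability $p$,

$$\sum_{a\le k}\sum_{r<j}\Pr(S_{a,r}\mid t_a=r+1)\le\frac Q{qp^3}=kp.$$

The event $S_{a,r}$ is determined by the allocations through batch $F_a(N_{r+1})\wedge B$. Changing $t_a$ from $r+1$ to $1$ thus alters its probability by at most $g_{r+1}\sqrt{N_{r+1}}/2\le p$. Therefore

$$\sum_{a\le k}\sum_{r<j}\Pr(S_{a,r}\mid t_a=1)\le jkp.\tag{3}$$

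**Step 4: Counting.** The expected number of arms whose type is not 1 is $(j-1)kp$. By (2) and (3), the expected number of irregular arms is at most $k(2jp+kC/N_j)$. Comparing with (1) gives

$$\Big(\frac34-\frac{4Q}{N_j}\Big)\frac\eta j\ \le\ 2jp+\frac{kC}{N_j}=\frac\eta{4j}+\frac{kC}{N_j}.$$

Since $\eta/j\le1$, it follows that $kC+4Q\ge\eta N_j/(2j)$. Finally, $p\le1/8$ gives

$$kC+Q\ge\frac{\eta N_j}{8j}=jpN_j\ge8p^2N_j.\qquad∎$$

### Bounds that hold for every number of batches

The next lemma is a standard two-point argument. Its second part follows Sinha et al. (2021).

**Lemma B.1.** *For equally spaced costs, suppose a policy has summed regret at most $R>0$ on every instance. Then $R\ge\sqrt{kT}/32$ for both a fixed threshold and a known reference arm. In the latter setting, also $R\ge T^{2/3}/32$.*

*Proof.* Both claims hold if $R>T/32$. Otherwise take $\Delta=8R/T$, so that $\Pr_\nu(G)\ge3/4$.

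The divergence from the law of a run under means $\mu$ to its law under $\mu'$ is $\sum_i\mathbb E_\mu[n_i(T)](\mu_i-\mu_i')^2/2$ (Lattimore and Szepesvári, 2020, Lemma 15.1). If another instance has $\Pr(G)\le1/4$, Pinsker's inequality makes its divergence from $\nu$ at least $1/2$ in either direction.

Some $a\le\lceil k/2\rceil$ has $\mathbb E_\nu[n_a(T)]\le2R/(k\Delta)$. Since $c_K-c_a\ge1/2$, we have $\Pr_{\nu^a}(G)\le4R/T\le1/4$. Thus $1/2\le4R\Delta/k=32R^2/(kT)$, which proves the first claim.

For the second, obtain $\nu'$ from $\nu$ by lowering $\mu_K$ by $\Delta/(1-\alpha)\le2\Delta$. Arm 1 becomes optimal, so $\mathbb E_{\nu'}[n_K(T)]\le R$ and $\Pr_{\nu'}(G)\le1/4$. Thus $1/2\le2R\Delta^2=128R^3/T^2$. ∎

## Appendix C: Analysis for Pipelined Elimination

### Proof of Theorem 3.2

By step 3, every arm active at the start of batch $b$ has $d_i\ge b$. The targets are thus well defined, and the algorithm commits by the end of batch $d_k$. We use

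$$\varepsilon_1=\frac QT,\qquad\varepsilon_{r+1}=\frac QK\,\varepsilon_r^2,\qquad\tau_r\le\frac{9\log T}{\varepsilon_r^2}.\tag{4}$$

The failure of Lemma A.2 adds at most 1 to each regret, so assume its event holds. Then $\mu_{\rm CS}-2\varepsilon_1\le\theta\le\mu_{\rm CS}$, and no feasible arm is removed. An arm that survives with $\tau_r$ pulls has gap at most $2\varepsilon_r+2\varepsilon_1\le4\varepsilon_r$. This remains true when $\tau_r=0$, since then $\varepsilon_r\ge1$.

For quality regret, consider the last exploration batch in which arm $i$ is active. If it is batch 1, the arm contributes at most $\tau_{d_i}$. Otherwise it has at most $\tau_r$ pulls, for some $r$, and previously survived with $\tau_{r+1}$ pulls. By (4), it contributes at most $4\varepsilon_{r+1}\tau_r\le36(Q/K)\log T$.

Committing to an arm $i\le k$ adds at most $4\varepsilon_1T=4Q$. The algorithm commits to $K$ only when all other arms are infeasible, and then $K$ is feasible. Summing, and using $4Q+1\le4Q\log T$, gives the quality bound.

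The cost regret is zero if $a^*=K$. Otherwise, unless the horizon ends first, the algorithm commits by the end of batch $d_{a^*}$ to an arm of index at most $a^*$. Each arm $a^*<i\le k$ then has at most $\tau_{d_i-d_{a^*}+1}$ pulls. Arm $K$ has at most $\tau_1$ pulls, and none for a fixed threshold. ∎

### Choice of deadlines

Let $V$ be the start-up term plus the largest possible overshoot term in Theorem 3.2.

**Lemma C.1.** *For every cost vector, there are deadlines with $d_k\le B-1$ and $V\le16J^2K\tau_1/B^2$.*

*Proof.* If $B\le J$, take all $d_i=1$, so that $V\le2K\tau_1$.

Otherwise let $m=\lfloor(B-1)/J\rfloor\ge B/(2J)$. Give the $h$-th interval of a partition attaining $W_m$ the deadline $hJ$. Since $\tau_r=0$ for $r\ge J$, there is no start-up term, and only the interval containing $a^*$ contributes overshoot. By Lemma A.4, $V\le W_m\tau_1\le4K\tau_1/m^2$. ∎

**Lemma C.2.** *Let $j,\xi$ be as in Theorem 3.5, with $j\ge2$. For every cost vector, there are deadlines with $d_k\le B-1$ and $V\le2J^2\tau_j/(\xi k)$.*

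*Proof.* Let $S=B-2-(j-1)k=\xi k-1$ and $m=\lfloor S/J\rfloor$. Any sum of $\tau_r$ over distinct indices $r\ge j$ is at most $J\tau_j$.

If $m=0$, take $d_i=1+(j-1)i$. Both parts of $V$ are bounded by such sums. Hence $V\le2J\tau_j$, and the claim follows from $\xi k\le J$.

If $m\ge1$, take

$$h_i=\max\{1,\lceil mc_i\rceil\},\qquad d_i=1+(j-1)i+Jh_i.$$

Then $d_k\le B-1$, and the start-up term vanishes. Only arms with $h_i=h_{a^*}$ contribute overshoot, and these have $c_i-c_{a^*}\le1/m$. Hence $V\le J\tau_j/m$, and the claim follows from $\xi k\le2Jm$. ∎

## Appendix D: Minimax Regret

In the lower bounds below, costs are equally spaced and $R$ bounds a policy's worst-case summed regret. We first show that, in both settings,

$$6B<K\quad\Longrightarrow\quad R\ge\kappa\,(KT^2/B^2)^{1/3}.\tag{5}$$

This is immediate if $R>T/32$. Otherwise take $\Delta=8R/T$. Lemma B.1 gives $T/K\ge2^{-11}T^2/R^2$, and $\Delta^{-2}$ satisfies the same bound. Theorem 3.1(b) and Lemma A.4 then give

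$$R\ge2^{-22}\,\frac K{144B^2}\,\frac{T^2}{R^2},$$

which proves (5).

**Proof of Theorem 3.3.** If $6B\ge K$, the third term of $\phi$ is $O(T^{2/3})$. The lower bound therefore follows from Lemma B.1 and (5).

For the upper bound, take $Q=2\phi$. By (4), $\tau_1\le9Q\min\{1,B^2/K\}\log T$. Apply Theorem 3.2 and Lemma C.1. ∎

**Proof of Theorem 3.5.** For the upper bound, take $Q=2\rho$. If $j=1$, then $B\le K$ and $\rho=\max\{\sqrt{KT},(KT^2/B^2)^{1/3}\}$. Thus $\tau_1\le9Q(B^2/K)\log T$, and Lemma C.1 applies.

If $j\ge2$, then $B>K$ and $u^{2^{j+1}-1}\ge\sqrt{T/K^5}$. Hence

$$\tau_j\le9\,(T/K)\,u^{2-2^{j+1}}\log T\le9KQ\log T,$$

and Lemma C.2 applies.

For the lower bound, there are three cases.

- If $j>J$, then $\rho\le2\sqrt{KT}$, and Lemma B.1 suffices.
- If $6B<K$, then $j=1$, and Lemma B.1 together with (5) suffices.
- Otherwise $j\le J$ and $\rho\le6^{2/3}\sqrt{KT}\max\{1,T/K^5\}^{1/(2^{j+2}-2)}$.

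In the last case, write $\max\{R,\sqrt{kT}\}=z\sqrt{kT}$. Apply Theorem 3.4 with $Q=C=z\sqrt{kT}$. With $\gamma=2^{-15/2}\eta^2/j^4\le1/2$, it gives

$$2kz\sqrt{kT}\ge(T/k)(\gamma/z)^{2^{j+1}-2}.$$

Hence $z\ge\gamma\,(T/k^5)^{1/(2^{j+2}-2)}$. Since $z\ge1$, and $R\ge z\sqrt{kT}/32$ by Lemma B.1, the claim follows. ∎

**Proof of Corollary 3.1.** The first item follows from Theorem 3.3 by comparing the third term of $\phi$ with the other two.

For a fixed threshold, run PipE with $Q=2\sqrt{KT}$. The deadlines $d_i=iJ$ give $V=0$, so $B^*\le kJ+1$ for large $T$. Lemma C.1 likewise gives $B^*\le\max\{2,\lceil(T/K)^{1/4}\rceil\}$. Conversely, (5) shows that either $B^*\ge K/6$ or $B^*=\Omega((T/K)^{1/4}/\log^3T)$. This proves the second item.

For the third, let $j$ be the largest integer with $2^{j+2}\le\epsilon\log T/\log\log T$. At $B=2+(j-1)k$ we have $\eta=1$ and $\rho\ge\sqrt{KT}\log^5T$. By Theorem 3.5, $B^*>(j-1)k$ for large $T$. Both $j$ and $J$ equal $(1+o(1))\log_2\log T$. ∎

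## Appendix E: Analysis for the Instance-Dependent Guarantee

### Proof of Theorem 3.6(a)

For each candidate $i$ that is reached, let $s_i$ and $x_i$ be the values of $s$ and $x$ at the start of its last batch.

**Regret.** On the event of Lemma A.2, arm $a^*$ is never rejected, so no cost regret is incurred. For $i<a^*$, either $x_i=1$ or the arm survived a test of radius at most $1/x_i$. In both cases $\Delta_{Q,i}\le2/x_i$. The arm's quality regret is thus at most

$$\frac2{x_i}\cdot9\max\{s_ix_i,L^2x_i^2\}\log T\le18\,(s_i+L^2x_i)\log T.$$

Summing over the reached arms $i<a^*$, we have $\sum s_i\le K+\sum x_i$ and $\sum x_i\le2\sum1/\Delta_{Q,i}$. Their total quality regret is at most

$$18K\log T+45L^2\log T\sum_{i<a^*}\frac1{\Delta_{Q,i}}.$$

The failure event adds at most 1 to each regret.

**Batches.** On every run $x_i\le\sqrt T$, since a value above 1 comes from a completed batch. So $s\le1+\sqrt T\le T$, even if the update of $s$ is also applied to the last candidate reached.

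Each update of $x$ replaces $\log_2(s/x)$ by at most half its value. Thus $x\ge s/2$ after $J$ updates, and $x\ge s$ after $J+1$. Each further update multiplies $x$ by at least $L$. With $y_i=x_i/s_i$, arm $i$ therefore uses at most

$$J+2+\frac{\log(1+y_i)}{\log L}$$

batches.

Put $z_i=K\log(1+y_i/K)$. The update for arm $i$ multiplies $s$ by $1+y_i/K$, so $\sum_iz_i\le K\log T$. Also,

$$1+y_i=1+K(e^{z_i/K}-1)\le(1+z_i)\,e^{z_i/K}.$$

Pad the list of $z_i$ with zeros to length $K$. By concavity of the logarithm,

$$\sum_i\log(1+y_i)\le K\log(1+\log T)+\log T.$$

Summing over arms and adding the commitment batch gives the bound. ∎

### Proof of Theorem 3.6(b)

Let $\lambda=(\log T)^A$ and let $T$ be large. Part (a) with $L=(\log T)^{(A-1)/3}$ gives the upper bound. We prove the two terms of the lower bound separately.

**The term $K\log\log T$.** Put $Q=\sqrt{\lambda KT}$ and $C=\lambda K$. On the instances of Theorem 3.4, the $\lambda$-guarantee bounds quality regret by $\lambda K+Q/8\le Q$.

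Take $\eta=1$ and $j=\lfloor\frac12\log_2\log T\rfloor$, so that $2^j\le\sqrt{\log T}$. If $B\le2+(j-1)k$, then Theorem 3.4 gives

$$\lambda K^2+\sqrt{\lambda KT}\ge T^{1-o(1)}/K.$$

This fails for $K\le T^{1/3-\epsilon}$. Hence $B=\Omega(K\log\log T)$.

**The term $\log T/\log\log T$.** Here we adapt the level-crossing argument of Gao et al. (2019) to a single arm. Consider the instance with $\mu_1=\mu_0$ and all other means equal to 1. Each pull of another arm incurs cost regret at least $1/k$, so

$$\Pr\big(n_1(T)\le T/2\big)\le2\lambda Kk/T=o(1).$$

Let $p=1/\log T$ and $N_r=T^{2/3}(2\lambda/p^3)^r$ for $r\ge0$. Let $m$ be the largest integer with $N_m\le T/2$. Then $m=\Theta(\log T/\log\log T)$. For $0\le r<m$, define

$$E_r=\{F_1(N_r)=F_1(N_{r+1})<\infty\}.$$

Lower $\mu_1$ by $g=p/\sqrt{N_r}\le\min\{1/K,1/4\}$. The $\lambda$-guarantee bounds quality regret on the new instance by $2\lambda/g$. So $E_r$ has probability at most $2\lambda/(g^2N_{r+1})=p$ there. By Lemma A.1, it has probability at most $2p$ on the original instance.

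Since $2pm=o(1)$, with positive probability $n_1(T)>T/2$ and no $E_r$ occurs. On that event, $F_1(N_0)<\dots<F_1(N_m)\le B$. Hence $B\ge m+1$. ∎
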